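\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Null controllability of a stochastic degenerate parabolic equation under a sharp one-sided condition on the convection term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a forward stochastic parabolic equation on $(0,1)$ with diffusion coefficient $x^\alpha$, $0<\alpha<2$, and a random, time-dependent convection term $ay_x$. One control acts locally in the drift and one acts globally in the noise. For bounded $a$, Wu, Chen and Wang proved null controllability when $\alpha<\frac12$. We show that bounded initial states can be steered to zero if $a$ is locally bounded on $(0,1]$ and $a\ge-\kappa x^{\alpha-1}$ near $x=0$ with $\kappa<1$. No upper bound on $a$ is needed near $x=0$, and the statement fails for $\kappa=1$. If also $a\le Mx^{\alpha-\gamma}$ with $\gamma\ge1$, initial states in $L^p$, $p\ge2$, are allowed when $\kappa+\gamma/p<1$, and there is no uniform cost bound when $\kappa+\gamma/p>1$. In these statements the multiplicative noise is cancelled by feedback, and solutions are limits of Dirichlet problems on $(\eps,1)$. For bounded $a$ and $\alpha<1$ they are the usual weak solutions. In particular, null controllability holds for all bounded coefficients if and only if $\alpha<1$. The proof uses determinants of non-colliding diffusions in place of Carleman estimates.

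\vskip 0.3cm
{\bf AMS Subject Classifications:} 93B05, 93B07, 35K65, 60H15

\vskip 0.3cm
{\bf Keywords:} Stochastic degenerate parabolic equation, convection, null controllability, Karlin--McGregor formula.
\end{abstract}

\section{Introduction}

Let $B$ be a real Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\{\mathcal F_t\}$. Fix $\alpha\in(0,2)$, $T>0$ and $0<x_0<x_1<x_2<1$. Put $I=(0,1)$, $\omega=(x_1,x_2)$, $Q_T=I\times(0,T)$ and $\omega_T=\omega\times(0,T)$. We are concerned with the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\dd y-(x^\alpha y_x)_x\dd t=(ay_x+by+g\mathbf 1_\omega)\dd t+(cy+G)\dd B(t)&\text{in }Q_T,\\
y(1,t)=0,\qquad y(x,0)=y_0(x).
\end{array}\right.
\end{equation}
The usual condition at $x=0$ is $y=0$ for $\alpha<1$ and $x^\alpha y_x=0$ for $\alpha\ge1$. Since $\mathcal F_0$ is trivial, $y_0$ is deterministic. Writing the second control as $G=F-cy$ turns the equation into
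\begin{equation}\label{sysF}
\dd y-(x^\alpha y_x)_x\dd t=(ay_x+by+g\mathbf 1_\omega)\dd t+F\dd B(t).
\end{equation}
We solve (\ref{sysF}) as the limit of the Dirichlet problems on $(\eps,1)$. When $a$ is form-bounded in the sense of Section 2, for instance when $a$ is bounded and $\alpha<1$, this gives the usual weak solution, and (\ref{sys}) and (\ref{sysF}) are equivalent.

\vspace{2mm}
{\noindent\bf Null controllability.} Given $y_0$, find adapted square integrable controls for which $y(\cdot,T)=0$ almost surely.
\vspace{2mm}

The coefficients $a,b,c$ are real and progressively measurable, and $a$ is bounded on $(\eps,1)\times(0,T)\times\Omega$ for each $\eps>0$. Our basic hypothesis is that, for constants $M>0$ and $\kappa\ge0$,
\begin{equation}\label{H1}
|b|,|c|\le M,\qquad |a|\le M\ \text{ for }x\ge x_0,\qquad a\ge-\kappa x^{\alpha-1}\ \text{ for }x<x_0 .
\end{equation}
For unbounded initial states we also assume, for some $\gamma\ge1$,
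\begin{equation}\label{H2}
a\le Mx^{\alpha-\gamma}\quad\text{for }x<x_0 .
\end{equation}
We say that {\em condition $(\mathrm H_p)$} holds in either of the following cases:
\begin{itemize}
\item $p=\infty$, and (\ref{H1}) holds with $\kappa<1$;
\item $2\le p<\infty$, and (\ref{H1}), (\ref{H2}) hold with $\kappa+\gamma/p<1$.
\end{itemize}

\begin{rem}
Convection of size $x^{\alpha-1}$ scales like the principal part. So a bounded $a$ is subcritical for $\alpha<1$, critical for $\alpha=1$ and supercritical for $\alpha>1$. Condition $(\mathrm H_\infty)$ allows the positive part of $a$ to be arbitrarily singular at $x=0$.
\end{rem}

For the deterministic equation without convection, null controllability holds for all $\alpha<2$ \cite{ACF,CMV}. Flores and de Teresa \cite{FdT} added convection with $|a|\le Cx^{\alpha/2}$. Wang and Du \cite{WD} treated bounded $a$ for $\alpha<\frac12$; see also \cite{Du}. These works rest on Carleman estimates. For time-independent coefficients and boundary controls, the flatness method covers integrable $x^{-\alpha}a$ when $\alpha<1$ \cite{MRR}, and the moment method has been applied to constant multiples of $x^{\alpha-1}$ \cite{GL}. The effect of a large constant drift on the cost of controlling the heat equation is studied in \cite{CG,KL}.

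Null controllability of forward stochastic parabolic equations with two controls is due to Tang and Zhang \cite{TZ}, and bounded convection is treated in \cite{BBEM}. The control in the noise cannot be dropped in general \cite{HL}. For stochastic degenerate equations we refer to \cite{LY,BFKM}, and to \cite{YZ} for semilinear equations without gradient terms. The closest result is Theorem 4.1 of Wu, Chen and Wang \cite{WCW}: if $a,b,c$ are bounded and $\alpha\in(0,\frac12)$, then (\ref{sys}) is null controllable for every $y_0\in L^2(I)$. They point out that this range is the best their Carleman method gives.

In this paper we improve that theorem as follows.
\begin{itemize}
\item Under $(\mathrm H_p)$, for any $\alpha\in(0,2)$, system (\ref{sysF}) can be steered to zero from every $y_0\in L^p(I)$. The cost depends on the coefficients only through the constants in $(\mathrm H_p)$ (Theorem \ref{main}).
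\item For bounded coefficients and $y_0\in L^2(I)$, this extends the theorem of \cite{WCW} to all $\alpha\in(0,1)$. It also covers (\ref{sysF}) for $\alpha\in[1,2)$ if $a\ge-\kappa x^{\alpha-1}$ near $0$ with $\kappa<1-\frac\alpha2$, for instance if $a\ge0$ there (Corollary \ref{cor}).
\item Null controllability can fail for $\kappa=1$. For each $\alpha\in[1,2)$ it fails for some bounded $a$. If $\kappa+\gamma/p>1$, the cost is not uniformly bounded (Theorem \ref{sharp}).
\end{itemize}
To our knowledge, the one-sided result is new for deterministic equations as well. We do not consider the inverse source problem of \cite{WCW}.

Without an upper bound, the convection cannot be absorbed as a perturbation. We instead view the adjoint equation as the Fokker--Planck equation of a diffusion whose drift is bounded below. The Karlin--McGregor formula \cite{KM} shows that certain determinants of observations have a sign and decay quickly with their order. We then choose a nearly maximal determinant, as in the construction of Fekete points and in the maximal-volume principle \cite{GT}. This gives an interpolation inequality, and Miller's telescoping argument \cite{Mi} turns it into observability. The idea of passing from samplewise controls to adapted ones by conditional expectation and martingale representation is due to L\"u and Wang \cite{LW}. Their abstract setting has a bounded perturbation of a fixed generator, so we prove the version that we need.

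We write $L^2_{\mathcal F}(0,T;H)$ for the progressively measurable $H$-valued processes with $\E\int_0^T\|\cdot\|_H^2\dd t<\infty$, and $\|\cdot\|_p$ for spatial $L^p$ norms. The exponent conjugate to $p$ is $q\in[1,2]$. Unless stated otherwise, $C$ depends only on $\alpha,x_0,\omega,M,\kappa$ and, if $p<\infty$, on $p,\gamma$.

Section 2 defines solutions and transforms the adjoint equation. Section 3 contains the observability estimates, Section 4 the null controllability theorem, and Section 5 the counterexamples. Two auxiliary lemmas are proved in the Appendix.

\section{Well-posedness}

For $\eps\in(0,x_0)$ consider the uniformly parabolic problem
\begin{equation}\label{app}
\left\{\begin{array}{l}
\dd y^\eps-(x^\alpha y^\eps_x)_x\dd t=(ay^\eps_x+by^\eps+g\mathbf 1_\omega)\dd t+F\dd B(t)\quad\text{in }(\eps,1)\times(0,T),\\
y^\eps(\eps,t)=y^\eps(1,t)=0,\qquad y^\eps(x,0)=y_0(x).
\end{array}\right.
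\end{equation}
For $y_0\in L^2(I)$, $g\in L^2_{\mathcal F}(0,T;L^2(\omega))$ and $F\in L^2_{\mathcal F}(0,T;L^2(I))$ it has a unique variational solution, which depends continuously on the data \cite{KR}. We extend it by zero to $I$.

\vspace{2mm}
{\noindent\bf Definition.} A process $y$ is the {\em solution} of (\ref{sysF}) if $y^\eps(t)\to y(t)$ in $L^2(\Omega;L^2(I))$ as $\eps\to0$, for every $t\in[0,T]$.
\vspace{2mm}

The same controls are used for every $\eps$, and the solution is unique if it exists. To compare with \cite{WCW}, let $H^1_\alpha(I)$ be the space of $w\in L^2(I)$ with $x^{\alpha/2}w_x\in L^2(I)$, $w(1)=0$ and, if $\alpha<1$, $w(0)=0$. Recall that $C_c^\infty(I)$ is dense in it. A {\em weak solution} is an element of
\[
\mathcal H^1_\alpha=L^2_{\mathcal F}(0,T;H^1_\alpha(I))\cap L^2(\Omega;C([0,T];L^2(I)))
\]
that has initial value $y_0$ and satisfies the equation against test functions in $C_c^\infty(I)$. We call $a$ {\em form-bounded} if there are constants $\vartheta<1$ and $C_\vartheta$ such that, a.e.\ on $(0,T)\times\Omega$,
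\[
\|x^{-\alpha/2}aw\|_2\le\vartheta\|x^{\alpha/2}w_x\|_2+C_\vartheta\|w\|_2\quad\text{for all }w\in H^1_\alpha(I).
\]

\begin{thm}\label{wp}
Let $a$ be form-bounded and $b,c$ bounded. Then (\ref{sys}) and (\ref{sysF}) have unique weak solutions for all square integrable data. The weak solution of (\ref{sysF}) is its solution in the sense of the Definition. If $\alpha<1$, every bounded $a$ is form-bounded.
\end{thm}

\begin{proof}
The form $\mathfrak a(t;w,\tilde w)=\int_I(x^\alpha w_x\tilde w_x-aw_x\tilde w-bw\tilde w)\dd x$ is bounded on $H^1_\alpha(I)$, and $\mathfrak q(t;w)=2\mathfrak a(t;w,w)+\lambda\|w\|_2^2$ is uniformly coercive for large $\lambda$. Existence, uniqueness and the energy estimate follow from \cite{KR}. It\^o's formula gives
\begin{align*}
&e^{-\lambda t}\E\|y^\eps(t)\|_2^2+\E\int_0^te^{-\lambda s}\mathfrak q(s;y^\eps)\dd s\\
&\qquad=\|y_0\|^2_{L^2(\eps,1)}+\E\int_0^te^{-\lambda s}\Big(2\int_\omega gy^\eps\dd x+\|F\|^2_{L^2(\eps,1)}\Big)\dd s .
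\end{align*}
The spaces $H_0^1(\eps,1)$ increase to a dense subspace of $H^1_\alpha(I)$. Hence, as in Galerkin's method, $y^\eps$ converges weakly in $L^2_{\mathcal F}(0,T;H^1_\alpha(I))$ to the weak solution $y$, and $y^\eps(t)\rightharpoonup y(t)$. The right-hand side above tends to the corresponding expression for $y$. So does the left-hand side, by the energy identity for $y$, and the convergence is therefore strong.

For $\alpha<1$ and $\delta\in(0,1)$ we have $x^{-\alpha}\le\delta^{2-2\alpha}x^{\alpha-2}+\delta^{-\alpha}$. The last assertion follows, with $\delta$ small, from Hardy's inequality $\int x^{\alpha-2}w^2\le4(1-\alpha)^{-2}\int x^\alpha w_x^2$.
\end{proof}

Now fix a sample point and $\eps$. With $a,b$ evaluated at time $T-t$, the adjoint of the drift part of (\ref{app}) is
\begin{equation}\label{adj}
z_t=(x^\alpha z_x-az)_x+bz\quad\text{in }(\eps,1)\times(0,T),\qquad z(\eps,t)=z(1,t)=0 .
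\end{equation}
Set
\[
n=\frac2{2-\alpha},\qquad r=r(x)=nx^{1/n},\qquad r_i=r(x_i),\qquad u=e^{-Mt}x^{\alpha/2}z .
\]
Then $|u|\dd r=e^{-Mt}|z|\dd x$ and $\|z\|_{L^q(\dd x)}=e^{Mt}\|(r/n)^{-(n-1)/p}u\|_{L^q(\dd r)}$. The function $u$ solves
\begin{equation}\label{FP}
u_t=u_{rr}-(Au)_r-Vu
\end{equation}
on $(r(\eps),n)$ with zero boundary values, where $rA=n-1+nx^{1-\alpha}a$ and $V=M-b\in[0,2M]$. Put $d=n(1-\kappa)$ and $r_*=(r_0+r_1)/2$. By (\ref{H1}),
\begin{equation}\label{A1}
A\ge\frac{d-1}r\ \text{ for }r\le\frac{r_0}2,\qquad A\ge-C\ \text{ for }r\ge\frac{r_0}2,\qquad |A|\le C\ \text{ for }r\ge r_* .
\end{equation}
Thus $\kappa<1$ means that near $0$ the drift $A$ dominates that of a Bessel process of positive dimension. If (\ref{H2}) holds, then also
\begin{equation}\label{A2}
|A|\le Cr^{-\nu},\qquad \nu=1+n(\gamma-1).
\end{equation}

Mollifying $rA$ and $V$ on a small scale preserves these bounds. For fixed $\eps$ the mollified coefficients converge boundedly and a.e., so the solutions converge in $C([0,T];L^2)$ by the energy estimate. In proving Lemma \ref{apriori} and Theorem \ref{interior} we may therefore take $A,V$ smooth and $u(0)$ smooth with compact support.

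\begin{lem}\label{apriori}
The following hold with $C$ independent of $\eps$.
\begin{enumerate}
\item[(i)] The norm $\|u(t)\|_1$ is nonincreasing, and $\int_0^T\!\int_{r_1}^{r_2}u^2\dd r\dd t\le C(1+T)\|u(0)\|_1^2$. Of the bounds (\ref{A1}), only the last is needed here.
\item[(ii)] Under $(\mathrm H_p)$, if $T\le1$, then $\|r^{-(n-1)/p}u(T)\|_q\le CT^{-n}\|u(0)\|_1$.
\end{enumerate}
\end{lem}

The proof is in the Appendix.

\section{Observability estimates under a one-sided bound}

We first observe the flux at one end of an interval, and then pass to interior observation.

\subsection{Boundary observability}

In this subsection $d\in(0,1]$ and $K\ge1$ are arbitrary, and all constants depend only on $d$ and $K$.

\begin{thm}\label{boundary}
Let $0\le\ell_0<\ell\le K$ and $0<T\le1$. Let $A,V$ be smooth on $[\ell_0,\ell]\times[0,T]$, with
\[
A\ge-\frac{1-d}r-K,\qquad 0\le V\le K .
\]
Then every solution of (\ref{FP}) on $(\ell_0,\ell)$ with zero boundary values and $u(0)\in L^2$ satisfies
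\[
\|u(T)\|_1\le e^{C/T^3}\int_0^T|u_r(\ell,t)|\dd t .
\]
\end{thm}

On an auxiliary probability space, let a particle move in $(\ell_0,\ell)$ according to
\[
\dd X_t=A(X_t,t)\dd t+\sqrt2\,\dd W_t .
\]
It is killed at rate $V$, and also on reaching $\ell_0$. Let $\tau\le\infty$ be the time at which it reaches $\ell$ alive. After that time we put $X_t=\ell+t-\tau$, with no further killing. In this way its position records its exit time.

An event $\{X_t\in E\}$ always includes that the particle is alive. We say that it is {\em inside} at time $t$ if $X_t\in(\ell_0,\ell)$. Write $\bP_\xi$ for its law when started at $\xi$ at time $0$. The Feynman--Kac formula and integration by parts give, for bounded Borel $\phi$ and $0<s<t\le T$,
\begin{align}
\int u(r,T)\phi(r)\dd r&=\int u(\xi,0)\,\bE_\xi[\phi(X_T);X_T<\ell]\,\dd\xi,\label{rep1}\\
-\int_s^tu_r(\ell,t')\dd t'&=\int u(\xi,0)\,\bP_\xi(s<\tau\le t)\,\dd\xi.\label{rep2}
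\end{align}

Let $X^1,\dots,X^N$ be independent particles started at $\xi_1<\dots<\xi_N$. Let $E_1,\dots,E_N$ be Borel sets, each lying strictly to the left of the next. The Karlin--McGregor formula \cite{KM} reads
\begin{equation}\label{KM}
\det\big[\bP_{\xi_i}(X_t\in E_j)\big]_{i,j}=\bP\big(X^i_t\in E_i\text{ for all }i,\text{ and no two paths meet in }[0,t]\big).
\end{equation}
Its usual proof applies to our process. Expand the determinant as a signed sum over permutations. If some paths meet, exchange the first pair to meet after their meeting time, breaking ties by their indices. By the strong Markov property of $(t,X_t)$, this preserves the law, and it reverses the sign of the permutation. So these contributions cancel. Continuous paths that do not meet keep their order, which leaves the right-hand side.

We need two lemmas. The first concerns one particle and is proved in the Appendix.

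\begin{lem}\label{one}
There are $C,\eta>0$ with the following property. Start the particle at $r\in(\ell_0,\ell)$ at time $s$, and let $0<\theta\le T-s$. Let $\mathcal I$ be the event that it is inside at time $s+\theta$, and on $\mathcal I$ put $\zeta=(X_{s+\theta}-r)/\sqrt\theta$. Then
\begin{gather}
\bP(\mathcal I)\le e^{C/\theta}\,\bP(\tau\le s+\theta),\label{hit}\\
\bE[e^{-\zeta};\mathcal I]\le C,\qquad \bP(\mathcal I,\ \zeta\le1)\le1-\eta.\label{step}
\end{gather}
\end{lem}

\begin{lem}\label{many}
Let $\pi_N$ be the supremum, over starting points, of the probability that $N$ independent particles stay inside and do not meet up to time $T/2$. Then $\pi_N\le e^{-N^3T/C}$ for $N\ge C/T$.
\end{lem}

\begin{proof}
With the constants of (\ref{step}), fix $m$ such that $e^{-1}+C(1-\eta)^{m-1}\le e^{-1/2}$. Put
\[
N'=\lfloor N/m\rfloor,\qquad \sqrt\theta=8K/N',\qquad J=\lfloor T/(2\theta)\rfloor .
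\]
If $NT$ is large enough, then $J\ge N'$ and $N'J\ge N^3T/C$. Order the particles by their starting points, and divide the first $mN'$ into $N'$ consecutive blocks of size $m$. Let $\underline X_{i,k}$ and $\overline X_{i,k}$ be the smallest and largest positions in block $i$ at time $k\theta$. For $1\le i\le N'$ and $0\le k<J$, set
\[
Y_{i,k}=\exp\big(-(\overline X_{i,k+1}-\underline X_{i,k})/\sqrt\theta\,\big)
\]
if all of block $i$ is inside at time $(k+1)\theta$, and $Y_{i,k}=0$ otherwise.

We have $Y_{i,k}\le e^{-\zeta}$ for the normalized increment $\zeta$ of each particle of the block. Either one of the first $m-1$ particles has $\zeta>1$, and then $Y_{i,k}\le e^{-1}$, or none has, and then we use the last particle. By independence and (\ref{step}), the conditional expectation of $Y_{i,k}$ given the past at time $k\theta$ is at most $e^{-1}+C(1-\eta)^{m-1}$. The blocks are independent, so
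\[
\bE\prod_{i,k}Y_{i,k}\le e^{-N'J/2}.
\]

Suppose that all particles stay inside without meeting. Then $\overline X_{i,k+1}\le\underline X_{i+1,k+1}$. Hence the sum of $\overline X_{i,k+1}-\underline X_{i,k}$ along any diagonal $i-k=\text{const}$ is at most $K$. There are at most $N'+J\le2J$ diagonals. So on this event
\[
\prod_{i,k}Y_{i,k}\ge e^{-2JK/\sqrt\theta}=e^{-N'J/4}.
\]
Markov's inequality gives $\pi_N\le e^{-N'J/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{boundary}]
Let $\Lambda\ge1/T$, and put
\[
J=\lceil\Lambda^{3/4}T^{1/4}\rceil,\qquad\theta=\frac T{2J},\qquad t_k=\frac T2+k\theta\quad(0\le k\le J).
\]
Fix a Borel function $\phi$ with $|\phi|\le1$. For $\xi\in(\ell_0,\ell)$ define
\[
f(\xi)=\bE_\xi[\phi(X_T);X_T<\ell],\qquad f_j(\xi)=\bP_\xi(t_{j-1}<\tau\le t_j)\quad(1\le j\le J).
\]
We shall approximate $f$ uniformly by a combination of the $f_j$. Given functions $h_1,\dots,h_N$, write $[h_1,\dots,h_N]$ for the function $\det[h_j(\xi_i)]$ of $(\xi_1,\dots,\xi_N)$. Let
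\[
D_N(k)=\max_{1\le j_1<\dots<j_N\le k}\ \sup\big|[f_{j_1},\dots,f_{j_N}]\big|,
\]
with $D_0(k)=1$ and $D_N(k)=0$ for $N>k$.

\vspace{1mm}
{\em Step 1. Replacing the final state by one more observation.} We claim that for $0\le k<J$, $N\ge0$ and $j_1<\dots<j_N\le k$,
\begin{equation}\label{replace}
\big|[f_{j_1},\dots,f_{j_N},f]\big|\le e^{C/\theta}D_{N+1}(k+1).
\end{equation}
For $j\le k$ we have $f_j(\xi)=\bP_\xi(X_{t_k}\in E_j)$, where $E_j=[\ell+t_k-t_j,\ell+t_k-t_{j-1})$. These intervals are disjoint and lie to the right of $(\ell_0,\ell)$. Fix the $N+1$ points. By (\ref{KM}), the measure
\[
\mathfrak m(E)=[f_{j_1},\dots,f_{j_N},\bP_\cdot(X_{t_k}\in E)],\qquad E\subset(\ell_0,\ell),
\]
has a constant sign. The Markov property at time $t_k$ gives
\[
[f_{j_1},\dots,f_{j_N},f]=\int\tilde\phi\,\dd\mathfrak m,\qquad[f_{j_1},\dots,f_{j_N},f_{k+1}]=\int\tilde h\,\dd\mathfrak m .
\]
Here $\tilde\phi(r)=\bE[\phi(X_T);X_T<\ell]$ and $\tilde h(r)=\bP(\tau\le t_{k+1})$ for the particle started at $r$ at time $t_k$. A particle inside at time $T$ is inside at time $t_{k+1}$, so (\ref{hit}) gives $|\tilde\phi|\le e^{C/\theta}\tilde h$. Since $\mathfrak m$ has a sign, (\ref{replace}) follows.

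\vspace{1mm}
{\em Step 2. Choice of $k$.} Define
\[
\Phi(k)=\max_{N\ge0}e^{\Lambda N}D_N(k),
\]
so that $\Phi(0)=1\le\Phi(k)$. All exit times involved exceed $T/2$. Hence (\ref{KM}) gives $D_N(J)\le\pi_N\le1$. By Lemma \ref{many} and $\Lambda T\ge1$,
\[
\log\Phi(J)\le\max\Big\{\frac{C\Lambda}T,\ \sup_{N\ge0}\Big(\Lambda N-\frac{N^3T}C\Big)\Big\}\le C\Lambda^{3/2}T^{-1/2}.
\]
So some $k<J$ satisfies $\log\big(\Phi(k+1)/\Phi(k)\big)\le C\Lambda^{3/2}T^{-1/2}/J$. For this $k$, our choice of $J$ yields
\begin{equation}\label{Gamma}
\Gamma:=2e^{C/\theta}\,\frac{\Phi(k+1)}{\Phi(k)}\le e^{C'(\Lambda/T)^{3/4}},
\end{equation}
where $C$ is the constant of (\ref{replace}).

\vspace{1mm}
{\em Step 3. An interpolation inequality.} Choose $N\ge0$, indices $j_1<\dots<j_N\le k$ and points $\xi_1,\dots,\xi_N$ such that $\Delta=[f_{j_1},\dots,f_{j_N}](\xi_1,\dots,\xi_N)$ satisfies $e^{\Lambda N}|\Delta|\ge\Phi(k)/2$. If $N=0$, then $\Delta=1$. Expansion along the last row gives
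\[
[f_{j_1},\dots,f_{j_N},f](\xi_1,\dots,\xi_N,\xi)=\Delta f(\xi)-\sum_{i=1}^N\Delta_if_{j_i}(\xi).
\]
Up to sign, $\Delta_i$ is a determinant formed from $f$ and $N-1$ of the $f_j$. By (\ref{replace}), we have $|\Delta_i|\le e^{C/\theta}e^{-\Lambda N}\Phi(k+1)$, and the left-hand side is at most $e^{C/\theta}e^{-\Lambda(N+1)}\Phi(k+1)$ in absolute value. With $\beta_i=\Delta_i/\Delta$ we obtain
\[
\sup_\xi\Big|f(\xi)-\sum_i\beta_if_{j_i}(\xi)\Big|\le\Gamma e^{-\Lambda},\qquad|\beta_i|\le\Gamma .
\]
Take $\phi=\operatorname{sign}u(T)$ and integrate against $u(\xi,0)$. The intervals $(t_{j-1},t_j]$ are disjoint, so (\ref{rep1}), (\ref{rep2}) and (\ref{Gamma}) give
\begin{equation}\label{interp}
\|u(T)\|_1\le e^{C'(\Lambda/T)^{3/4}}\Big(e^{-\Lambda}\|u(0)\|_1+\int_0^T|u_r(\ell,t)|\dd t\Big),\qquad\Lambda\ge\frac1T .
\end{equation}

\vspace{1mm}
{\em Step 4. Telescoping.} Let $s_j=2^{-j}T$. Apply (\ref{interp}) on $(s_{j+1},s_j)$, which has length $s_{j+1}$, with $\Lambda_j=C_1s_{j+1}^{-3}$. Choose $C_1\ge1$ so that $C'C_1^{3/4}\le C_1/8$. The prefactor in (\ref{interp}) is then at most $e^{\Lambda_j/8}$. Since $\Lambda_j=\Lambda_{j+1}/8$,
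\[
e^{-\Lambda_j/8}\|u(s_j)\|_1-e^{-\Lambda_{j+1}/8}\|u(s_{j+1})\|_1\le\int_{s_{j+1}}^{s_j}|u_r(\ell,t)|\dd t .
\]
The norms $\|u(s_j)\|_1$ are bounded. Summing over $j\ge0$ proves the theorem.
\end{proof}

\subsection{Interior observability}

We return to the notation of Section 2.

\begin{thm}\label{interior}
Assume $(\mathrm H_p)$. For every $T>0$, every solution of (\ref{adj}) with $z(0)\in L^2$ satisfies
\[
\|z(T)\|_q\le e^{C(T+T^{-3})}\|z\|_{L^2(\omega_T)},
\]
where $C$ is independent of $\eps$ and of the sample point.
\end{thm}

\begin{proof}
For $T>1$ it suffices to use the last unit of time, so let $T\le1$. Write $\mathcal O=\|u\|_{L^2((r_1,r_2)\times(0,T))}$. Let $\chi$ be smooth, equal to $1$ for $r\le r_1$ and to $0$ for $r\ge r_2$, with $\chi'$ compactly supported in $(r_1,r_2)$. On $(r(\eps),r_2)$, the function $\chi u$ solves (\ref{FP}) with the additional source
\[
-2(\chi'u)_r+(\chi''+A\chi')u .
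\]
Split $\chi u=u^0+u^1$, both with zero boundary values, where $u^0$ solves the homogeneous equation and $u^1(0)=0$.

Take $\phi\in C_c^\infty(r(\eps),r_2)$ and $\psi\in C_c^\infty(0,T)$, both bounded by $1$. Let $Y$ solve
\[
Y_t+Y_{rr}+AY_r-VY=0,\qquad Y(r(\eps),t)=0,\quad Y(r_2,t)=\psi(t),\quad Y(\cdot,T)=\phi .
\]
The maximum principle gives $|Y|\le1$. Since $|A|\le C$ on $(r_1,r_2)$, multiplying the equation by $(\chi')^2Y$ gives $\iint(\chi'Y_r)^2\le C$. Therefore
\[
\int u^1(T)\phi\,\dd r-\int_0^Tu^1_r(r_2,t)\psi\,\dd t=\iint u\big(2\chi'Y_r+(\chi''+A\chi')Y\big)\le C\mathcal O .
\]
It follows that $\|u^1(T)\|_1+\int_0^T|u^1_r(r_2,t)|\dd t\le C\mathcal O$.

Now $u^0_r=-u^1_r$ at $r_2$. By (\ref{A1}), Theorem \ref{boundary} applies to $u^0$, with $\min\{d,1\}$ in place of $d$. Hence $\|\chi u(T)\|_1\le e^{C/T^3}\mathcal O$. The same argument applies to $(1-\chi)u$ on $(r_1,n)$ after the reflection $r\mapsto n-r$, since the drift is bounded there. Thus
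\[
\|u(T)\|_1\le e^{C/T^3}\mathcal O .
\]
Use this estimate on $(0,T/2)$ and Lemma \ref{apriori}(ii) on $(T/2,T)$, and return to $z$.
\end{proof}

\section{Null controllability}

Our main result is the following.

\begin{thm}\label{main}
Let $\alpha\in(0,2)$ and $p\in[2,\infty]$, and assume $(\mathrm H_p)$. For every $T>0$ and $y_0\in L^p(I)$ there are $g\in L^2_{\mathcal F}(0,T;L^2(\omega))$ and $F\in L^2_{\mathcal F}(0,T;L^2(I))$ such that the solution $y$ of (\ref{sysF}) exists and $y(T)=0$ almost surely. Moreover,
\begin{equation}\label{cost}
\E\int_{\omega_T}g^2\dd x\dd t+\E\int_0^T\|F(t)\|_\infty^2\dd t\le e^{C(T+T^{-3})}\|y_0\|_p^2 .
\end{equation}
If $a$ is form-bounded, then $y$ is the unique weak solution of (\ref{sys}) with the controls $g$ and $G=F-cy$. If $a$ and $b$ are deterministic, one can take $g$ deterministic and $F=0$.
\end{thm}

\begin{cor}\label{cor}
Let $a,b,c$ be bounded, $T>0$ and $y_0\in L^2(I)$.
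\begin{enumerate}
\item[(i)] If $\alpha\in(0,1)$, there are $g\in L^2_{\mathcal F}(0,T;L^2(\omega))$ and $G\in L^2_{\mathcal F}(0,T;L^2(I))$ such that the weak solution of (\ref{sys}) vanishes at time $T$.
\item[(ii)] If $\alpha\in[1,2)$ and $a\ge-\kappa x^{\alpha-1}$ for $x<x_0$, with $0\le\kappa<1-\frac\alpha2$, then the conclusion of Theorem \ref{main} holds with $p=2$.
\end{enumerate}
\end{cor}

\begin{proof}
In (i), choose $x_0$ so small that $|a|\le\frac14x^{\alpha-1}$ for $x<x_0$. Then $(\mathrm H_2)$ holds with $\kappa=\frac14$ and $\gamma=1$, and $a$ is form-bounded. In (ii), take $\gamma=\alpha$.
\end{proof}

\begin{rem}
If $a$ is not form-bounded, we prove that the solution of (\ref{sysF}) exists for the controls that we construct. We do not claim this for every $F$. Nor do we claim that the power $T^{-3}$ in (\ref{cost}) is optimal.
\end{rem}

\begin{proof}[Proof of Theorem \ref{main}]
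Write $\mathcal U=L^2(\omega_T)$ and $\mathcal C_T=e^{C(T+T^{-3})}$.

\vspace{1mm}
{\em Step 1. Samplewise controls.} For a fixed sample point, let $S^\eps_ty_0+L^\eps_tv$ be the solution at time $t$ of (\ref{app}) with $F=0$ and control $v\in\mathcal U$. By duality, Lemma \ref{apriori} and Theorem \ref{interior} give
\begin{gather}
\|L^\eps_tv\|_\infty\le\mathcal C_T\|v\|_{\mathcal U},\qquad\|S^\eps_ty_0\|_\infty\le\mathcal C_T(1+t^{-n})\|y_0\|_p,\label{bounds}\\
|(S^\eps_Ty_0,\phi)|\le\mathcal C_T\|y_0\|_p\|(L_T^\eps)^*\phi\|_{\mathcal U},\qquad\phi\in L^2(I).\label{dual}
\end{gather}
By the maximum principle, the operators $S^\eps_t$, $L_t^\eps$ and $(L_t^\eps)^*$ preserve positivity and increase as $\eps\downarrow0$. Split their arguments into positive and negative parts. Monotone convergence then shows that $S^\eps_ty_0$, $L^\eps_tv$ and $(L^\eps_t)^*\phi$ converge strongly in $L^2$, to limits $S_ty_0$, $L_tv$ and $L_t^*\phi$. The limits satisfy (\ref{bounds}) and (\ref{dual}).

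By (\ref{dual}) and the Riesz theorem, there is $v\in\mathcal U$ with
\begin{equation}\label{v}
S_Ty_0+L_Tv=0,\qquad\|v\|_{\mathcal U}\le\mathcal C_T\|y_0\|_p .
\end{equation}
We take the solution of least norm,
\[
v=-\lim_{\sigma\downarrow0}L_T^*(L_TL_T^*+\sigma)^{-1}S_Ty_0 .
\]
The operators $L_T$ are uniformly bounded and strongly $\mathcal F_T$-measurable. The inverse is given by a Neumann series, so $v$ is $\mathcal F_T$-measurable; compare \cite[Proposition 2.1]{LW}.

\vspace{1mm}
{\em Step 2. Adapted controls.} By martingale representation in $\mathcal U$,
\[
v_t:=\E[v\,|\,\mathcal F_t]=\E v+\int_0^tZ(s)\dd B(s),\qquad\E\int_0^T\|Z\|^2_{\mathcal U}\dd s\le\E\|v\|_{\mathcal U}^2 .
\]
Let $g$ be the orthogonal projection of $v\in L^2(\Omega\times\omega_T)$ onto $L^2_{\mathcal F}(0,T;L^2(\omega))$, and set
\[
F(t)=L_tZ(t),\qquad y(t)=S_ty_0+L_tv_t .
\]
Then $F$ is progressively measurable. By (\ref{bounds}) and (\ref{v}), estimate (\ref{cost}) holds and $y(T)=0$. If $a,b$ are deterministic, so is $v$, and $F=0$.

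We claim that, for $\delta\in(0,x_0)$, the process $L^\delta_tv_t$ solves (\ref{app}) on $(\delta,1)$ with zero initial value and controls $g$ and $F^\delta(t)=L^\delta_tZ(t)$. Both this process and that solution depend linearly and continuously on $v\in L^2(\Omega,\mathcal F_T;\mathcal U)$. So it suffices to take $v=\xi h$, with $\xi$ a scalar random variable and $h\in\mathcal U$ deterministic. Then $g(t)=\E[\xi|\mathcal F_t]h(t)$, and the claim is It\^o's product rule for $\E[\xi|\mathcal F_t]\,L^\delta_th$.

\vspace{1mm}
{\em Step 3. The process $y$ is the solution.} Let $v^*=\sup_{t\in\mathbb Q\cap[0,T]}|v_t|$, the supremum being pointwise on $\omega_T$. Doob's inequality at almost every point gives $\E\|v^*\|_{\mathcal U}^2\le4\E\|v\|^2_{\mathcal U}$. By continuity in $\mathcal U$, almost surely $|v_t|\le v^*$ for all $t$.

For $\delta<\eps$, let $w^{\eps,\delta}$ solve (\ref{app}) on $(\eps,1)$ with zero initial value and controls $(g,F^\delta)$. In the difference $L^\delta_tv_t-w^{\eps,\delta}(t)$ the stochastic integrals cancel. So this difference solves the homogeneous parabolic equation on $(\eps,1)$ pathwise. So does $(L^\delta_t-L^\eps_t)v^*$. Both vanish at $t=0$ and at $x=1$. At $x=\eps$ their values are those of $L^\delta_tv_t$ and $L^\delta_tv^*$, and $|L^\delta_tv_t|\le L^\delta_tv^*$. The maximum principle gives
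\[
|L^\delta_tv_t-w^{\eps,\delta}(t)|\le(L^\delta_t-L^\eps_t)v^*
\]
on $(\eps,1)$. The inequality also holds on $(0,\eps)$, by positivity.

Let $\delta\to0$. Then $F^\delta\to F$ in $L^2_{\mathcal F}(0,T;L^2(I))$ by dominated convergence. Hence $w^{\eps,\delta}(t)\to y^\eps(t)-S^\eps_ty_0$, where $y^\eps$ solves (\ref{app}) with the data $(y_0,g,F)$. Therefore
\[
|y(t)-y^\eps(t)|\le|S_ty_0-S_t^\eps y_0|+(L_t-L^\eps_t)v^* .
\]
For $t>0$ the right-hand side tends to zero in $L^2(\Omega;L^2(I))$, by Step 1 and dominated convergence. For $t=0$ this is clear. So $y$ is the solution of (\ref{sysF}). The assertion on form-bounded $a$ follows from Theorem \ref{wp}.
\end{proof}

\section{Sharpness of the conditions}

\begin{thm}\label{sharp}
Let $\alpha\in(0,2)$, $T>0$ and $b=c=0$.
\begin{enumerate}
\item[(i)] There is a deterministic coefficient $a(x)$, vanishing for $x\ge x_0$ and with $|a|\le x^{\alpha-1}$, that has the following property. If $y_0$ is bounded and equals $1$ on $(0,x_0)$, then for no square integrable controls does (\ref{sysF}) have a solution, or a weak solution, with $y(T)=0$.
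\item[(ii)] Let $2\le p<\infty$, $0\le\kappa<1$ and $\gamma\ge1$. Suppose that $\kappa+\gamma/p>1$, or that $\gamma=1$ and $\kappa+1/p=1$. Consider the bounded deterministic $a$ that vanish near $x=0$ and satisfy (\ref{H1}), (\ref{H2}) with $M=1$. There is no constant $C$ such that, for all these $a$, every $y_0\in L^p(I)$ has null controls with $\E\int_{\omega_T}g^2\le C\|y_0\|_p^2$.
\end{enumerate}
\end{thm}

\begin{rem}
For $\alpha\ge1$ the coefficient in (i) is bounded by $x_0^{\alpha-1}$. So the range $\alpha<1$ in Corollary \ref{cor}(i) is optimal, and for $\alpha>1$ an arbitrarily small bounded convection can destroy null controllability. Part (ii), with $\gamma=\alpha$ and $p=2$, shows that the conclusion of Corollary \ref{cor}(ii), which includes (\ref{cost}), fails for $\kappa>1-\frac\alpha2$. The equality case $\kappa+\gamma/p=1$ with $\gamma>1$ and $p<\infty$ is left open.
\end{rem}

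\begin{proof}
{\em Step 1. A trap.} Let $0\le\kappa\le1$ and $0<4\delta_2<2\delta_1<\delta_0\le x_0$. Define
\[
(a,\rho)=\begin{cases}(-\kappa x^{\alpha-1},\ x^{-\kappa}),&\delta_1\le x<\delta_0,\\ (x^{\alpha-1},\ \delta_1^{-1-\kappa}x),&\delta_2\le x<\delta_1.\end{cases}
\]
Then $\rho$ is continuous and $x^\alpha\rho'=a\rho$. Fix a nonincreasing $\chi\in C^2[0,\infty)$ with $\chi=1$ on $[0,\frac12]$ and $\chi(s)=(1-s)_+^3$ for $s\ge\frac34$. Put
\[
\phi=\rho(x)\,\chi(x/\delta_0)\big(1-\chi(x/(2\delta_2))\big).
\]
This is a nonnegative Lipschitz function supported in $[\delta_2,\delta_0]$. Its flux $\mathcal J=x^\alpha\phi'-a\phi$ is $C^1$. It splits as $\mathcal J_0+\mathcal J_2$, with supports in $[\delta_0/2,\delta_0]$ and $[\delta_2,2\delta_2]$. The part $\mathcal J_0$ does not depend on $\delta_1,\delta_2$. For fixed $\delta_1$ we have $|\mathcal J_2|+\delta_2|\mathcal J_2'|=O(\delta_2^\alpha)$, so
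\begin{equation}\label{J2}
\|\mathcal J_2'\|_1+\|x^{-\alpha/2}\mathcal J_2\|_2\to0\quad\text{as }\delta_2\to0 .
\end{equation}
Let $\bar y$ be the expectation of a weak solution, or of $y^\eps$ with $\eps<\delta_2$. Since $\phi=0$ on $\omega$,
\begin{equation}\label{test}
\frac{\dd}{\dd t}\int\bar y\phi\,\dd x=-\int\bar y_x\mathcal J\dd x=\int\bar y\mathcal J'\dd x .
\end{equation}

\vspace{1mm}
{\em Step 2. Proof of (i).} Take $\kappa=1$, so that $\|\phi\|_1\ge\log(\delta_0/(2\delta_1))$. Given $\delta_0$ and an integer $k\ge1$, choose first $\delta_1$ and then $\delta_2$ so small that
\[
\|\mathcal J'\|_1+\|x^{-\alpha/2}\mathcal J\|_2\le\|\phi\|_1/k .
\]
Do this for $k=1,2,\dots$, starting with $\delta_0=x_0$ and taking each $\delta_2$ as the next $\delta_0$. This defines $a$ on $(0,x_0)$ and test functions $\phi_k$. By (\ref{test}),
\[
\Big|1-\frac1{\|\phi_k\|_1}\int\bar y(T)\phi_k\dd x\Big|\le\frac1k\int_0^T\min\big\{\|\bar y\|_\infty,\|x^{\alpha/2}\bar y_x\|_2\big\}\dd t .
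\]
For a weak solution the last integral is finite, so $\bar y(T)\ne0$. For the approximate problems, $\E y^\eps=S_t^\eps y_0+L_t^\eps\E g$ is bounded uniformly in $\eps$ and $t$, by Lemma \ref{apriori}(i) and duality. Fixing a large $k$ and letting $\eps\to0$, we see that $y^\eps(T)$ cannot tend to zero.

\vspace{1mm}
{\em Step 3. A necessary condition for a uniform cost.} Suppose that the constant in (ii) exists. From now on $C$ may depend on it and on $T$. The coefficients in question are form-bounded, and $y=S_ty_0$ is the uncontrolled weak solution. A null control satisfies $S_Ty_0=-L_T\E g$. So Lemma \ref{apriori}(i) gives $\|y(T)\|_\infty\le C\|y_0\|_p$.

Let $y_0\ge0$ be bounded and let $t_1\in[0,T)$. For $t\ge t_1$ use a single trap with $\delta_0=x_0$, and $a=0$ outside it. We have $\|\phi\|_1\le1/(1-\kappa)$. Also $\mathcal J_0'\ge-C\phi$, because $\mathcal J_0'\ge0$ near $x_0$ and $\phi>0$ on $[x_0/2,x_0)$. As $0\le y\le\|y_0\|_\infty$, (\ref{test}) and Gronwall's inequality give
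\[
\int y(t_1)\phi\,\dd x\le C\|y(T)\|_\infty+C\|y_0\|_\infty\|\mathcal J_2'\|_1 .
\]
Letting $\delta_2\to0$ and using (\ref{J2}), we get
\begin{equation}\label{nec}
\int_{\delta_1}^{x_0/2}x^{-\kappa}y(x,t_1)\dd x\le C\|y_0\|_p .
\end{equation}
If $\gamma=1$, take $t_1=0$. Then (\ref{nec}) implies $x^{-\kappa}\in L^q(0,x_0/2)$, which is false because $\kappa q\ge1$.

\vspace{1mm}
{\em Step 4. The case $\gamma>1$.} For small $\delta$ set
\[
a_0=\min_{[\delta,4\delta]}x^{\alpha-\gamma},\quad t_1=\frac{2\delta}{a_0},\quad\beta(t)=3\delta-\frac{a_0t}2,\quad\lambda=\frac{a_0}{16(4\delta)^\alpha},\quad\mu=\frac{\lambda a_0}{16}.
\]
Then $\lambda$ is comparable to $\delta^{-\gamma}$ and $\mu t_1=\lambda\delta/8$. As $\delta\to0$ we have $t_1\to0$ and $\lambda\delta\to\infty$, and eventually $\alpha x^{\alpha-1}\le a_0/4$ on $[\delta,4\delta]$. For $t<t_1$, let $a=a_0$ on $(\delta,\beta(t))$ and $a=0$ elsewhere. Put $s=\lambda(x-\beta(t))$ and
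\[
Y=1+e^{-\mu t}(4-\cosh s).
\]
On $(\delta,4\delta)\times(0,t_1)$,
\begin{align*}
e^{\mu t}\big(Y_t-(x^\alpha Y_x)_x-aY_x\big)
&=-4\mu+(\mu+x^\alpha\lambda^2)\cosh s+\lambda\Big(a+\alpha x^{\alpha-1}-\frac{a_0}2\Big)\sinh s\\
&\le\mu\,(-4+2\cosh s-4|\sinh s|)\le0 .
\end{align*}
At $x=\delta$ and $x=4\delta$ we have $|s|\ge\lambda\delta$, so $Y<0$ there for small $\delta$. Take $y_0=Y(\cdot,0)_+$. Then $\|y_0\|_p\le C\delta^{\gamma/p}$. By comparison, $y(t_1)\ge Y(t_1)\ge\frac12$ for $|x-2\delta|\le\delta/16$. Now (\ref{nec}) with $\delta_1=\delta$ gives $\delta^{1-\kappa}\le C\delta^{\gamma/p}$ for all small $\delta$. This contradicts $\kappa+\gamma/p>1$.
\end{proof}

\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma \ref{apriori}]
Since $|u|$ is dominated by the solution starting from $|u|$ at any earlier time, we may assume $u\ge0$. For smooth $h\ge0$, integration by parts gives
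\begin{equation}\label{kato}
\frac{\dd}{\dd t}\int uh\,\dd r\le\int u\,(h_t+h_{rr}+Ah_r)\dd r,
\end{equation}
because $V\ge0$ and the boundary terms are nonpositive. With $h=1$ we see that $\|u(t)\|_1$ is nonincreasing.

We use a local form of Nash's argument \cite{Na}. Let $0<\varrho\le\min\{1,\sqrt t\}$. Let $U$ be an interval and $U^*$ its $\varrho$-neighbourhood, both intersected with $(r(\eps),n)$. Suppose that $|A|\le C/\varrho$ on $U^*$. Then
\begin{equation}\label{nash}
\|u(t)\|^2_{L^2(U)}\le C\varrho^{-1}m^2,\qquad m=\sup_{t-\varrho^2\le s\le t}\|u(s)\|_{L^1(U^*)} .
\end{equation}
To see this, take a cut-off $0\le\chi\le1$ that vanishes outside $U^*$ and at time $t-\varrho^2$, equals $1$ on $U\times\{t\}$, and satisfies $|\chi_r|^2+|\chi_t|\le C\varrho^{-2}$. Put $w=\chi^2u$ and multiply (\ref{FP}) by $\chi^4u$. Using $\|w\|_\infty\le C\|w\|_1^{1/3}\|w_r\|_2^{2/3}$ and Young's inequality, we obtain
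\[
\frac{\dd}{\dd t}\|w\|_2^2+\|w_r\|_2^2\le\frac C{\varrho^2}\int\chi^2u^2\dd r\le\frac C{\varrho^2}m^{4/3}\|w_r\|_2^{2/3}\le\|w_r\|_2^2+\frac C{\varrho^3}m^2 .
\]
Integration in time gives (\ref{nash}). Taking $U=(r_1,r_2)$ and $\varrho=\min\{1,\sqrt t,r_1-r_*\}$, and integrating over $t$, proves (i).

For (ii) we may suppose $p<\infty$. Let $0<t\le T\le1$ and $R>0$. For $0\le s\le t$ set
\[
h(r,s)=\sigma^{-d/2}e^{-r^2/(4\sigma)},\qquad\sigma=R^2+t-s .
\]
Then $h_s+h_{rr}+Ah_r=(A-\frac{d-1}r)h_r\le C$. This follows from (\ref{A1}), since $h_r\le0$ everywhere and $|h_r|\le C$ for $r\ge r_0/2$. By (\ref{kato}),
\begin{equation}\label{mass}
\int_{r<R}u(r,t)\dd r\le CR^dt^{-d/2}\|u(0)\|_1 .
\end{equation}
Now take $R=2^{-j}n$, $U=(R/2,R)$ and $\varrho=\frac14\sqrt T(R/n)^\nu$. Then $U^*\subset(R/4,2R)$, and $|A|\le C/\varrho$ there by (\ref{A2}). Combining (\ref{nash}), (\ref{mass}) and $\|u\|_q\le\|u\|_1^{1-2/p}\|u\|_2^{2/p}$, we get
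\[
\|r^{-(n-1)/p}u(T)\|_{L^q(U)}\le CT^{-n}R^{\,d-(\nu+n-1)/p}\|u(0)\|_1 .
\]
The exponent of $R$ equals $n(1-\kappa-\gamma/p)>0$. Summing over $j\ge0$ proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{one}]
Killing at rate $V$ decreases the left-hand sides, and multiplies $\bP(\tau\le s+\theta)$ by a factor of at least $e^{-K}$. So we may take $V=0$. Let $\mathcal L=\partial_r^2+A\partial_r$. Since $\sinh\sigma\le\min\{1,\sigma\}\cosh\sigma$ for $\sigma\ge0$,
\begin{equation}\label{cosh}
\mathcal L\cosh(\lambda r)\ge(d\lambda^2-K\lambda)\cosh(\lambda r)\ge\mu\cosh(\lambda r),\qquad\mu=\frac{d\lambda^2}2,
\end{equation}
whenever $\lambda\ge2K/d$.

We first prove (\ref{hit}). Let $h(r,t)$ be the probability that the particle started at $(r,t)$ is alive at time $s+\theta$, whether inside or not. For $t<s+\theta$ it solves $h_t+\mathcal Lh=0$, with $h=0$ at $\ell_0$ and $h=1$ at $\ell$. Two particles driven by the same Brownian motion stay ordered, so $h_r\ge0$. Put
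\[
\psi(r,t)=e^{-\mu(t-s)}\cosh(\lambda r)-\tfrac12,\qquad\lambda=C_2/\theta .
\]
Choose $C_2$ so large that (\ref{cosh}) holds and $\mu\theta\ge\lambda K+1$. Then $\psi<0$ on $[\ell_0,\ell]$ for $t$ near $s+\theta$, and
\[
(\partial_t+\mathcal L)(h\psi)=h(\partial_t+\mathcal L)\psi+2h_r\psi_r\ge0 .
\]
Thus $(h\psi)(X_t,t)$, stopped at the ends of the interval, is a bounded submartingale. Evaluating it shortly before time $s+\theta$ gives
\[
\tfrac12h(r,s)\le(h\psi)(r,s)\le e^{\lambda K}\,\bP(\tau\le s+\theta).
\]
As $\bP(\mathcal I)\le h(r,s)$, this proves (\ref{hit}).

Next, the decreasing function $H(r)=1/\cosh(r/\sqrt\theta)$ satisfies $\mathcal LH\le(2+K)H/\theta$. Hence $\bE[H(X_{s+\theta});\mathcal I]\le e^{2+K}H(r)$. Since $e^{-r/\sqrt\theta}\le H(r)\le2e^{-r/\sqrt\theta}$, the first bound in (\ref{step}) follows.

Finally, let $\sigma$ be the exit time from $(\ell_0,\min\{\ell,r+2\sqrt\theta\})$. Use (\ref{cosh}) with $\lambda=\lambda_0/\sqrt\theta$, and stop at time $\sigma\wedge(s+\theta)$. This gives
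\[
\cosh(\lambda r)\le\cosh(\lambda r+2\lambda_0)\big(\bP(\sigma\le s+\theta)+e^{-d\lambda_0^2/2}\big).
\]
So $\bP(\sigma\le s+\theta)\ge e^{-2\lambda_0}-e^{-d\lambda_0^2/2}=:\eta_1$, which is positive for a fixed large $\lambda_0$. At time $\sigma$ the particle has either left $(\ell_0,\ell)$ or reached $r+2\sqrt\theta$. Above $r+\sqrt\theta$ its drift is at least $-(1+K)/\sqrt\theta$. In the second case it therefore does not return to $r+\sqrt\theta$ by time $s+\theta$, provided that
\[
\sqrt2\,(W_{\sigma+t}-W_\sigma)>(1+K)t/\sqrt\theta-\sqrt\theta\qquad\text{for }0\le t\le\theta .
\]
By the strong Markov property and scaling, this event has conditional probability $\eta_2>0$, depending only on $K$. The second bound in (\ref{step}) holds with $\eta=\eta_1\eta_2$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ACF} F. Alabau-Boussouira, P. Cannarsa, G. Fragnelli, Carleman estimates for degenerate parabolic operators with applications to null controllability, J. Evol. Equ. 6 (2006) 161--204.

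\bibitem{BBEM} M. Baroun, S. Boulite, A. Elgrou, L. Maniar, Null controllability for stochastic parabolic equations with convection terms, arXiv:2306.13202.

\bibitem{BFKM} M. Baroun, M. Fadili, A. Khchine, L. Maniar, Carleman estimates and controllability of stochastic degenerate parabolic heat equations, arXiv:2202.10070.

\bibitem{CMV} P. Cannarsa, P. Martinez, J. Vancostenoble, Carleman estimates for a class of degenerate parabolic operators, SIAM J. Control Optim. 47 (2008) 1--19.

\bibitem{CG} J.-M. Coron, S. Guerrero, Singular optimal control: a linear 1-D parabolic-hyperbolic example, Asymptot. Anal. 44 (2005) 237--257.

\bibitem{Du} R. Du, Null controllability for a class of degenerate parabolic equations with the gradient terms, J. Evol. Equ. 19 (2019) 585--613.

\bibitem{FdT} C. Flores, L. de Teresa, Carleman estimates for degenerate parabolic equations with first order terms and applications, C. R. Acad. Sci. Paris, Ser. I 348 (2010) 391--396.

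\bibitem{GL} L. Galo-Mendoza, M. L\'opez-Garc\'ia, Boundary controllability for a 1D degenerate parabolic equation with drift and a singular potential, Math. Control Relat. Fields 14 (2024).

\bibitem{GT} S.A. Goreinov, E.E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, Contemp. Math. 280 (2001) 47--51.

\bibitem{HL} F. Huang, Z. Liu, A counterexample to single-control null controllability of stochastic heat equations, arXiv:2611.34337.

\bibitem{KM} S. Karlin, J. McGregor, Coincidence probabilities, Pacific J. Math. 9 (1959) 1141--1164.

\bibitem{KL} K. Koike, V. Laheurte, Uniform null-controllability times for the Coron--Guerrero problems are $2$ and $2+2\sqrt2$, arXiv:2609.35355.

\bibitem{KR} N.V. Krylov, B.L. Rozovskii, Stochastic evolution equations, J. Soviet Math. 16 (1981) 1233--1277.

\bibitem{LY} X. Liu, Y. Yu, Carleman estimates of some stochastic degenerate parabolic equations and application, SIAM J. Control Optim. 57 (2019) 3527--3552.

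\bibitem{LW} Q. L\"u, Y. Wang, Controllability of stochastic evolution equations via samplewise deterministic controllability of random-coefficient evolution equations, arXiv:2611.35354.

\bibitem{MRR} P. Martin, L. Rosier, P. Rouchon, Null controllability of one-dimensional parabolic equations by the flatness approach, SIAM J. Control Optim. 54 (2016) 198--220.

\bibitem{Mi} L. Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, Discrete Contin. Dyn. Syst. Ser. B 14 (2010) 1465--1485.

\bibitem{Na} J. Nash, Continuity of solutions of parabolic and elliptic equations, Amer. J. Math. 80 (1958) 931--954.

\bibitem{TZ} S. Tang, X. Zhang, Null controllability for forward and backward stochastic parabolic equations, SIAM J. Control Optim. 48 (2009) 2191--2216.

\bibitem{WD} C. Wang, R. Du, Carleman estimates and null controllability for a class of degenerate parabolic equations with convection terms, SIAM J. Control Optim. 52 (2014) 1457--1480.

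\bibitem{WCW} B. Wu, Q. Chen, Z. Wang, Carleman estimates for a stochastic degenerate parabolic equation and applications to null controllability and an inverse random source problem, arXiv:1910.14561.

\bibitem{YZ} Y. Yu, M. Zhang, Null controllability for one-dimensional semilinear stochastic degenerate parabolic equations, arXiv:2612.40419.

\end{thebibliography}
\end{document}
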